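# The Price of Exact Feasibility in Online Omniprediction with Long Term Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of dynamic regret and constraint violation in online omniprediction with long term constraints when agents take the forecast literally: each plays the best action that satisfies its constraints exactly at the predicted outcome. Earlier guarantees for stateless agents need slack, either as a margin for the benchmark or as a tolerance in the decision rule. With no slack, the optimal rate against benchmarks with $K\ge 3$ pieces is $\tilde\Theta(\min\{D^{1/4}\sqrt{KT},\,K^{1/3}T^{2/3}\})$. Here $D$ is the smaller of the outcome dimension and the number of distinct feasible regions among the agents. In high dimension, the cost of sharing a forecast is therefore polynomial in the number of agents, in contrast to the logarithmic cost usual in omniprediction. We also determine the rate at every positive margin.

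## 1 Introduction

In online omniprediction with long term constraints, a forecaster publishes a prediction $p_t$ of an adversarial outcome $y_t\in[0,1]^d$ in each of $T$ rounds. Many agents act on it. An agent with utility $u$ and constraints $c_1,\dots,c_J$ wants low regret together with low cumulative constraint violation,
$$\mathrm{CCV}([T])=\max_j\sum_{t=1}^T c_j(a_t,y_t).$$
Its benchmark is a sequence of actions, made of at most $K$ constant pieces, that is feasible in every round.

Bechavod, Lu and Roth [2025b] proposed a stateless decision rule for this problem, the *constrained best response*:
$$a_t\in\arg\max\{u(a,p_t): c_j(a,p_t)\le 0\text{ for all }j\}.$$
If the benchmark satisfies the constraints with margin $\lambda>0$, their analysis gives regret and violation $\tilde O(\sqrt{KT}+K/\lambda^2)$. For the standard benchmark, $\lambda=0$, they ask agents to accept small predicted violations and obtain $\tilde O(KT^{2/3})$.

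A forecaster does not usually control how its predictions are used. We therefore ask: *what can the forecaster guarantee against the standard benchmark if the agents insist on exact predicted feasibility?*

The difficulty appears even when the outcome distribution is known. Suppose a useful action has constraint value zero except on rare outcomes, where it is positive. The action belongs to the benchmark for long stretches. It is nevertheless infeasible at the mean outcome, so an agent who is told the mean never plays it. The forecaster must distort its prediction to help this agent, and every other agent is exposed to the distortion. Related work is discussed in Appendix A.

### 1.1 Our Results

The *feasible region* of an action is the set of outcomes at which it satisfies its agent's constraints. Let $M$ be the number of distinct feasible regions, and let $D=\min\{d,M\}$. In this overview the number of actions is constant and logarithmic factors are suppressed.

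**The Minimax Rate.** For $3\le K\le T$ and $\lambda\in[0,1]$, the best possible bound on the larger of dynamic regret and constraint violation is of order
$$R=\sqrt{KT}+\min\Big\{\frac K\lambda,\ D^{1/4}\sqrt{KT},\ K^{1/3}T^{2/3}\Big\},\tag{1}$$
where $K/0=\infty$ (Corollaries 1 and 2). The upper bound holds for swap regret and follows from a guarantee on arbitrary subsequences. At $\lambda=0$ it improves on $KT^{2/3}$ while removing the tolerance. The lower bound holds for external regret, with two actions, one constraint, and a known outcome distribution.

**A Polynomial Price for Sharing a Forecast.** Consider adaptive regret at zero margin, with $N$ agents and $d\ge N$. The optimal joint rate is $\min\{N^{1/4}\sqrt T,\,T^{2/3}\}$. With a small tolerance, the same agents could all obtain $\sqrt T$ (Remark 1).

**Polynomial-Time Forecasters.** The forecaster that is optimal at zero margin solves a game whose size is exponential in $d$. In polynomial time we obtain $\sqrt{KT}+\min\{K/\lambda,\sqrt{DKT}\}$. We leave open whether (1) is attainable in polynomial time, and the exact rate for $K\le2$.

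## 2 Model and Preliminaries

We use the model of Bechavod, Lu and Roth [2025b]. Outcomes lie in $\mathcal Y=[0,1]^d$, and $T\ge2$. The forecaster knows a finite set $\mathcal N$ of agents $(u,\mathbf c)$, where $\mathbf c=(c_1,\dots,c_J)$. The action set $\mathcal A$ is finite.

**Assumption 1.** For each action $a$, the maps $u(a,\cdot):\mathcal Y\to[0,1]$ and $c_j(a,\cdot):\mathcal Y\to[-1,1]$ are affine.

An affine map from $\mathcal Y$ to $[-1,1]$ has gradient of $\ell_1$ norm at most $2$, so no Lipschitz assumption is needed. Round $t$ proceeds as follows:

1. Given the history, the adversary chooses a feature $x_t$ and an outcome $y_t$, possibly at random.
2. The forecaster sees $x_t$ and draws a prediction $p_t\in\mathcal Y$.
3. Each agent plays an action $a_t$, and $y_t$ is revealed.

For a margin $\lambda\in[0,1]$, write
$$F_a^{\mathbf c,\lambda}=\{y\in\mathcal Y:c_j(a,y)\le-\lambda\text{ for all }j\}.$$
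The feasible regions are the polytopes $F_a^{\mathbf c,0}$. There are $M\le|\mathcal N||\mathcal A|$ distinct ones.

**Definition 1 (Constrained Best Response).** $\mathrm{CBR}^{u,\mathbf c}(p)$ maximizes $u(a,p)$ over the actions with $p\in F_a^{\mathbf c,0}$. A fixed rule breaks ties and selects an action if none qualifies. Every agent plays $a_t=\mathrm{CBR}^{u,\mathbf c}(p_t)$.

Let $\mathcal S$ be a finite collection of subsequences of $[T]$, where membership of round $t$ is determined by $(t,x_t)$. The benchmark class on $S$ is
$$\mathcal A_S^{\mathbf c,\lambda}=\{a:y_t\in F_a^{\mathbf c,\lambda}\text{ for all }t\in S\}.$$

**Definition 2 (Violation and Regret over a Subsequence).** Let $\mathrm{CCV}(S)=\max_j\sum_{t\in S}c_j(a_t,y_t)$. If the benchmark class is non-empty, let
$$\mathrm{Reg}_{\rm swap}(S)=\max_{\phi:\mathcal A\to\mathcal A_S^{\mathbf c,\lambda}}\ \sum_{t\in S}\big(u(\phi(a_t),y_t)-u(a_t,y_t)\big).$$
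External regret is the same maximum over constant $\phi$.

**Definition 3 (Adaptive and Dynamic Regret).** Call an interval *admissible* if its benchmark class is non-empty. *Adaptive regret* is the largest regret on an admissible interval. *Dynamic regret with $K$ pieces* is the largest sum of regrets over a partition of $[T]$ into at most $K$ admissible intervals. Both have external and swap versions.

We use three standard facts.

- **Helly's theorem.** If every subfamily of at most $d+1$ members of a finite family of convex sets in $\mathbb R^d$ has a common point, so does the whole family.
- **Hoeffding's maximal inequality.** The average $\bar y$ of $m$ i.i.d. points of $[0,1]^d$ satisfies $\mathbb E\|\bar y-\mathbb E\bar y\|_\infty\le\sqrt{\ln(2d)/(2m)}$.
- **Sign patterns.** For affine functions $\ell_1,\dots,\ell_n$ on $\mathbb R^s$, the vector $(\mathbb 1[\ell_i(v)>0])_{i\le n}$ takes at most $\sum_{j\le s}\binom nj\le(n+1)^s$ values.

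## 3 Proposed Approach and Main Guarantees

### 3.1 Bias and False Alarms

For an agent and a subsequence, define the total decision calibration error
$$\mathrm{Bias}(S)=\sum_{a\in\mathcal A}\Big\|\sum_{t\in S}\mathbb 1[a_t=a](y_t-p_t)\Big\|_\infty .$$
We allow this error to grow at a small linear rate. In exchange we bound the number of *false alarms*, the rounds in which a benchmark action is predicted to be infeasible. Fix $\delta\in(0,1)$ and put
$$\Lambda=\ln\big(12d|\mathcal A||\mathcal N||\mathcal S|T/\delta\big),\qquad D'=1+D\ln(MJ+2).$$

**Definition 4 ($(\lambda,k,\epsilon)$-Reliability).** Predictions are $(\lambda,k,\epsilon)$-*reliable* if, for every agent and every $S\in\mathcal S$:

1. $\mathrm{Bias}(S)\le3\sqrt{|\mathcal A||S|\Lambda}+\epsilon|S|$;
2. each $a\in\mathcal A_S^{\mathbf c,\lambda}$ has $p_t\notin F_a^{\mathbf c,0}$ in at most $2k\Lambda$ rounds of $S$.

Reliability at margin zero implies reliability at every margin.

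**Theorem 1.** *In each of the following cases, some forecaster is $(\lambda,k,\epsilon)$-reliable with probability at least $1-\delta$ against every adversary:*

- *(a) $\lambda=0$, $k\ge1$ is an integer, and $\epsilon=\sqrt{\min\{D,k\}\ln(2d)}\,/\,k$;*
- *(b) $\lambda=0$, $k\ge2D'$, and $\epsilon=2D'/k$;*
- *(c) $\lambda\in(0,1]$, $k=2/\lambda$, and $\epsilon=0$.*

*In cases (b) and (c), each round takes polynomially many arithmetic operations, linear programs, and Euclidean projections onto explicitly given polytopes.*

The next two subsections prove (a). Appendix B completes (b) and (c).

### 3.2 Rounding the Mean

Suppose the outcome distribution $\nu$ were known. We want a prediction near its mean that seldom leaves any region that the outcome seldom leaves. Averaging $k$ samples gives error about $1/\sqrt k$. Choosing a deep point by Helly's theorem gives error about $d/k$. We combine the two, sampling only from the mass that the Helly argument discards, and obtain about $\sqrt d/k$.

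**Lemma 1.** *Let $\nu$ be a finitely supported distribution on $\mathcal Y$ with mean $\mu$. Let $F_1,\dots,F_M$ be convex sets, and let $k\ge1$ be an integer. There is a random point $p\in\mathcal Y$ such that*
$$\Pr[p\notin F_i]\le k\,\nu(F_i^c)\ \text{ for all }i,\qquad \mathbb E\|p-\mu\|_\infty\le\frac{\sqrt{\min\{d,M,k\}\ln(2d)}}{k}.$$

*Proof.* Put $m=\min\{d+1,M,k\}$ and $\rho=m/k$. Call $F_i$ *heavy* if $\nu(F_i^c)\le1/k$. The first inequality is trivial for the other sets.

Suppose $\rho<1$. Let $Z$ be the convex set of means of distributions $\nu_0\le\nu/(1-\rho)$. Any collection of at most $m$ heavy sets has an intersection of mass at least $1-\rho$. The conditional mean of $\nu$ on that intersection lies in $Z$ and in each set of the collection. Hence some $z\in Z$ lies in all heavy sets: this is immediate if $m=M$, and follows from Helly's theorem if $m=d+1$.

Choose $\nu_0\le\nu/(1-\rho)$ with mean $z$, and write
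$$\nu=(1-\rho)\nu_0+\rho\nu_1.$$
Then $\nu_1$ is a distribution with $\nu_1\le\nu/\rho$. If instead $\rho=1$, take $\nu_1=\nu$ and any $z$.

Let $\bar y$ be the average of $m$ independent samples from $\nu_1$, and set $p=(1-\rho)z+\rho\bar y$. By convexity, $p$ can leave a heavy set $F_i$ only if some sample does. This has probability at most $m\nu(F_i^c)/\rho=k\nu(F_i^c)$. Finally, $p-\mu=\rho(\bar y-\mathbb E\bar y)$, so
$$\mathbb E\|p-\mu\|_\infty\le\rho\sqrt{\frac{\ln(2d)}{2m}}=\frac{\sqrt{(m/2)\ln(2d)}}k,$$
and $m/2\le\min\{d,M,k\}$. ∎

### 3.3 The Forecaster

Following defensive forecasting [Vovk, Takemura and Shafer 2005], we let tests bet against the predictions and keep their total wealth small. Let $\Gamma=\{2^{-1},\dots,2^{-\lceil\log_2T\rceil}\}$. Each agent and each $S\in\mathcal S$ has two kinds of tests, which are *active* in the rounds of $S$.

- A *bias test* is indexed by $\gamma\in\Gamma$ and a map $v:\mathcal A\to\{\pm e_1,\dots,\pm e_d\}$. It starts with wealth $(2d)^{-|\mathcal A|}$. When active, its wealth is multiplied by
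$$\frac{1+\gamma\langle v(a_t),y_t-p_t\rangle}{1+\gamma\epsilon}.$$
- An *alarm test* is indexed by an action $a$. It starts with wealth $1$. When active, its wealth is multiplied by
$$1+\tfrac1k\mathbb 1[p_t\notin F_a^{\mathbf c,0}]-\mathbb 1[y_t\notin F_a^{\mathbf c,\lambda}].$$

All wealths are nonnegative. Let $W_t$ be their total after round $t$, so that $W_0\le2|\mathcal A||\mathcal N||\mathcal S|T$.

If no test is active, the forecaster predicts arbitrarily. Otherwise, give each active bias test a *stake* equal to its wealth times $\gamma/(1+\gamma\epsilon)$, and let $Q>0$ be the total stake. Let $g(p)$ be the stake-weighted average of the vectors $v(\mathrm{CBR}^{u,\mathbf c}(p))$, so that $\|g(p)\|_1\le1$.

For each agent–action pair $i$, write $F_i^\lambda$ for the set $F_a^{\mathbf c,\lambda}$. Let $w_i$ be the total wealth of its active alarm tests divided by $Q$. Define
$$V^\lambda(y)=\sum_iw_i\mathbb 1[y\notin F_i^\lambda],\qquad \Phi(p,y)=\langle g(p),y-p\rangle+\tfrac1kV^0(p)-V^\lambda(y).$$
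The forecaster draws $p_t$ from a distribution $\psi$ satisfying
$$\mathbb E_{p\sim\psi}\,\Phi(p,y)\le\epsilon+\frac{1+\sum_iw_i}T\qquad\text{for all }y\in\mathcal Y.\tag2$$

**Lemma 2.** *If $k\ge1$ and (2) holds in every round with an active test, the predictions are $(\lambda,k,\epsilon)$-reliable with probability at least $1-\delta$.*

*Proof.* By construction, $W_t-W_{t-1}=Q(\Phi(p_t,y_t)-\epsilon)$ and $Q(1+\sum_iw_i)\le W_{t-1}$. So (2) gives $\mathbb EW_T\le(1+1/T)^TW_0\le eW_0$. By Markov's inequality, with probability at least $1-\delta$ every test ends with wealth at most $eW_0/\delta\le e^\Lambda/(2d)$. Assume this event.

If $a\in\mathcal A_S^{\mathbf c,\lambda}$ has $n$ false alarms in $S$, its alarm test ends with wealth $(1+1/k)^n\ge e^{n/(2k)}$. Thus $n\le2k\Lambda$.

Next, for non-empty $S$, choose $v$ with $\sum_{t\in S}\langle v(a_t),y_t-p_t\rangle=\mathrm{Bias}(S)$. We take logarithms of its final wealth, using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ and $\ln(1+\gamma\epsilon)\le\gamma\epsilon$. For every $\gamma\in\Gamma$ this gives
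$$\gamma\,\mathrm{Bias}(S)-\gamma^2|S|-\gamma\epsilon|S|\le\Lambda+(|\mathcal A|-1)\ln(2d)\le|\mathcal A|\Lambda.$$
Let $\gamma^*=\sqrt{|\mathcal A|\Lambda/|S|}\ge T^{-1/2}$. If $\gamma^*\le1$, some $\gamma\in\Gamma$ lies in $[\gamma^*/2,\gamma^*]$ and yields the required bound. Otherwise the bound follows from $\mathrm{Bias}(S)\le|S|$. ∎

*Proof of Theorem 1(a).* It suffices to satisfy (2). Say that two points have the same *type* if they lie in the same feasible regions and induce the same response from every agent. There are finitely many types. Hence there is a finite $G\subset\mathcal Y$ such that every point is within $1/(2T)$, in $\ell_\infty$, of a point of $G$ of its own type. Rounding either argument of $\Phi$ in this way changes its value by at most $1/(2T)$.

Fix a distribution $\nu$ on $G$. Draw $y\sim\nu$ and, independently, draw $p$ from Lemma 1 applied to the feasible regions. Then
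$$\mathbb E\,\Phi(p,y)\le\mathbb E\|p-\mu\|_\infty+\sum_iw_i\Big(\tfrac1k\Pr[p\notin F_i^0]-\Pr[y\notin F_i^0]\Big)\le\epsilon.$$
Rounding $p$ shows that the zero-sum game with payoff $\Phi$ on $G\times G$ has value at most $\epsilon+1/(2T)$. By the minimax theorem, one $\psi$ achieves this against all $y\in G$. Rounding $y$ gives (2). ∎

### 3.4 Bounding the Regret and the Cumulative Constraint Violation

The step from predictions to decisions follows the decomposition of Bechavod, Lu and Roth [2025b].

**Theorem 2.** *Suppose the predictions are $(\lambda,k,\epsilon)$-reliable. For every agent and every $S\in\mathcal S$ with $\mathcal A_S^{\mathbf c,\lambda}\ne\emptyset$,*
$$\max\{\mathrm{Reg}_{\rm swap}(S),\mathrm{CCV}(S)\}\le6\sqrt{|\mathcal A||S|\Lambda}+2\epsilon|S|+2|\mathcal A|k\Lambda.$$

*Proof.* To bound violation, let $f_a=c_j(a,\cdot)$. To bound regret, let $f_a=u(\phi(a),\cdot)-u(a,\cdot)$. In both cases $f_a$ is affine with values in $[-1,1]$.

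In all but $2|\mathcal A|k\Lambda$ rounds of $S$, every benchmark action is predicted to be feasible. Definition 1 gives $f_{a_t}(p_t)\le0$ in those rounds. Therefore
$$\sum_{t\in S}f_{a_t}(y_t)=\sum_{t\in S}f_{a_t}(p_t)+\sum_a\Big\langle\nabla f_a,\sum_{t\in S:\,a_t=a}(y_t-p_t)\Big\rangle\le2|\mathcal A|k\Lambda+2\,\mathrm{Bias}(S).\qquad∎$$

**Corollary 1.** *Fix $K$ and $\lambda$. Let $\mathcal S$ consist of all intervals, and put $H=|\mathcal A|K\Lambda$. Some forecaster guarantees the following with probability at least $1-\delta$. For every agent that has a partition into at most $K$ admissible intervals, dynamic swap regret and $\mathrm{CCV}([T])$ are both*
$$O\Big(\sqrt{HT}+\min\Big\{\frac H\lambda,\ (D\ln 2d)^{1/4}\sqrt{HT},\ (H\ln2d)^{1/3}T^{2/3}\Big\}\Big).$$
*A polynomial-time forecaster achieves $O(\sqrt{HT}+\min\{H/\lambda,\sqrt{D'HT}\})$. With $K=1$, these bounds also hold for adaptive swap regret and for violation on every admissible interval.*

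*Proof.* We may assume $H\le T$. Summing Theorem 2 over the partition and applying Cauchy–Schwarz gives $6\sqrt{HT}+2\epsilon T+2Hk$. Theorem 1(c) yields the first term of the minimum. Theorem 1(a) yields the other two, with
$$k=\big\lceil(D\ln2d)^{1/4}\sqrt{T/H}\,\big\rceil\quad\text{and}\quad k=\big\lceil(\ln2d)^{1/3}(T/H)^{2/3}\big\rceil.$$
The bound $\sqrt{D'HT}$ is trivial if $T<D'H$. Otherwise use Theorem 1(b) with $k=2\sqrt{D'T/H}$. The adaptive statements are the same calculation for one interval. ∎

**Remark 1.** An agent who tolerates predicted violations up to $\eta\le1$ is an exact agent for the constraints $(c_j-\eta)/2$. For these constraints, its zero-margin benchmark has margin $\eta/2$. Its regret and true violation can therefore be held to $O(\sqrt{HT}+H/\eta+\eta T)$, which is $O(\sqrt{HT})$ at $\eta=\sqrt{H/T}$. The larger rates proved necessary below are thus the price of exactness.

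## 4 Lower Bounds

The hard instance has $n$ rare outcomes, each of probability $1/k$. Each outcome has agents who refuse their useful action unless the forecast essentially ignores it. We arrange that ignoring most of the rare outcomes distorts a constant fraction of the coordinates by order $\sqrt n/k$. A second group of agents then pays for the distortion in constraint violation.

### 4.1 Spreading the Distortion

**Lemma 3.** *For every power of two $n$, there are orthogonal $h_1,\dots,h_n\in\{\pm1\}^n$ with the following property. If $\langle h_i,v\rangle\le-n$ for at least $3n/4$ indices $i$, then more than $n/256$ coordinates of $v$ have magnitude at least $\sqrt n/4$.*

*Proof.* Let $h_i=\sigma_i\bar h_i$, where the $\bar h_i$ are the rows of a Hadamard matrix and the $\sigma_i$ are independent uniform signs. Call a vector *sparse* if it has at most $s=\lfloor n/256\rfloor$ nonzero coordinates.

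For sparse $v'$, let $\tau_i=1$ if $\langle\bar h_i,v'\rangle>0$ and $\tau_i=-1$ otherwise. By the sign pattern bound and the entropy bound on binomial sums, the number of possible vectors $\tau$ is at most
$$\binom ns\sum_{j\le s}\binom nj\le e^{0.052n}.$$
The inequality $\langle h_i,v'\rangle<0$ requires $\sigma_i=-\tau_i$. For fixed $\tau$, Hoeffding's inequality shows that this holds for at least $11n/16$ indices with probability at most $e^{-9n/128}\le e^{-0.07n}$. We can therefore fix the signs so that every sparse $v'$ has $\langle h_i,v'\rangle<0$ for fewer than $11n/16$ indices.

Suppose $v$ were a counterexample. Write $v=v'+v''$ with $v'$ sparse and $\|v''\|_\infty<\sqrt n/4$. By orthogonality,
$$\sum_i\langle h_i,v''\rangle^2=n\|v''\|_2^2\le n^3/16.$$
So $|\langle h_i,v''\rangle|\ge n$ for at most $n/16$ indices. Then $\langle h_i,v'\rangle<0$ for at least $3n/4-n/16=11n/16$ indices, a contradiction. ∎

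### 4.2 The Trade-off Between Regret and Violation

**Theorem 3.** *Let $K\ge3$, $k\ge32$ and $0\le\lambda\le10^{-5}/k$. Let $n\le k$ be a power of two, and let $d\ge n+L$, where $L=\lceil16\ln T\rceil$. There are at most $n(T+2)$ agents and a distribution over outcome sequences such that every forecaster leaves some agent with*
$$\mathbb E[\text{dynamic external regret with }K\text{ pieces}]\ge10^{-5}\min\{Kk,T\}$$
*or with*
$$\mathbb E\,\mathrm{CCV}([T])\ge10^{-5}\,T\sqrt n/k.$$
*The agents have two actions, one constraint, an action that always has margin $\lambda$, and at most $3n+1$ distinct feasible regions. The statement for $K=3$ also holds with adaptive external regret in place of dynamic regret, using only $3n$ agents and $d\ge n$.*

*Proof.* After an affine change of coordinates, take $\mathcal Y=[-1,1]^d$. Write $y=(\xi,z)$ with $\xi\in[-1,1]^n$ and $z\in[-1,1]^L$, and ignore any other coordinates.

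*Outcomes.* Let $r=\lfloor(K-1)/2\rfloor\ge K/4$ and $m=\min\{T,\lfloor rk/32\rfloor\}$. Then $m\ge\min\{Kk,T\}/256$. Divide time into $B=\lfloor T/m\rfloor$ full blocks of length $m$ and possibly one shorter block. Note that $Bm\ge T/2$.

Assign to each block $b$ a vector $z_b\in\{\pm1\}^L$ so that $\langle z_b,z_{b'}\rangle\le L/2$ whenever $b\ne b'$. Such vectors exist, because a uniformly random pair fails with probability at most $e^{-L/8}\le T^{-2}$. In block $b$ the outcome is $(\xi_t,z_b)$.

The $\xi_t$ are i.i.d. They equal each vector $h_i$ of Lemma 3 with probability $1/k$, and equal $0$ otherwise. Their mean $\mu$ satisfies $\langle h_i,\mu\rangle=n/k$.

*Agents.* The actions are $0$ and $1$, and every agent has $c(0,y)=-\lambda$. Let $\theta=\sqrt n/(8k)$.

- For $i\in[n]$ and $b\in[B]$, *seeker* $(i,b)$ has
$$u(0,y)=\tfrac34,\qquad u(1,y)=\tfrac12+\frac{\langle z_b,z\rangle}{2L},\qquad c(1,y)=\frac{\langle h_i,\xi\rangle}{2n}-\lambda.$$
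Action $1$ earns $1$ in block $b$ and at most $3/4$ elsewhere. It has margin $\lambda$ unless $\xi_t=h_i$.
- For $j\in[n]$ and $s\in\{\pm1\}$, *auditor* $(j,s)$ has
$$u(a,y)=a,\qquad c(1,y)=\frac{\theta-s(\xi_j-\mu_j)}3.$$

Assumption 1 holds, and there are at most $3n+1$ feasible regions.

Let $\hat\xi_t$ denote the first $n$ coordinates of $p_t$. Call round $t$ *open* if $\langle h_i,\hat\xi_t\rangle\le2\lambda n$ for at least $3n/4$ indices $i$.

*Case 1: the expected number of open rounds in the full blocks is at least $Bm/2$.* In an open round, at least $3n/4$ indices satisfy
$$\langle h_i,2k(\hat\xi_t-\mu)\rangle\le4k\lambda n-2n\le-n.$$
By Lemma 3, more than $n/256$ coordinates have $|\hat\xi_{t,j}-\mu_j|\ge\theta$. Each of them makes an auditor play $1$. Averaging over the $2n$ auditors, one plays $1$ at least $T/2048$ times in expectation.

Since $\xi_t$ is independent of $p_t$, each such play has expected constraint value $\theta/3$. For this auditor,
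$$\mathbb E\,\mathrm{CCV}([T])\ge\frac{\theta T}{6144}-\lambda T=\frac{T\sqrt n}{49152\,k}-\lambda T\ge10^{-5}\,\frac{T\sqrt n}k.$$

*Case 2: that expectation is less than $Bm/2$.* Let $N_{i,b}$ count the rounds of block $b$ in which seeker $(i,b)$ plays $0$. In a round that is not open, more than $n/4$ seekers of the current block find action $1$ infeasible. Hence $\sum_{i,b}\mathbb EN_{i,b}\ge nBm/8$. Fix a pair with $\mathbb EN_{i,b}\ge m/8$.

Let $X$ count the occurrences of $h_i$ in block $b$. Then $\mathbb EX=m/k\le\min\{m,r\}/32$, and so $\Pr[X\ge r]\le1/32$.

If $X<r$, compare with the sequence that plays $1$ exactly in those rounds of block $b$ with $\xi_t\ne h_i$. It has at most $2r+1\le K$ pieces. If $X\ge r$, compare with always playing $0$. Both sequences have margin $\lambda$, and outside block $b$ both earn at least as much as the seeker. The expected dynamic regret is therefore at least
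$$\tfrac14\,\mathbb E\big[N_{i,b}-X-m\mathbb 1[X\ge r]\big]\ge\tfrac14\Big(\frac m8-\frac m{32}-\frac m{32}\Big)=\frac m{64}\ge10^{-5}\min\{Kk,T\}.$$

*Adaptive regret.* Remove the coordinates $z$, and use one seeker for each $i$, with $u(1,y)=1$. Let $N_{i,b}$ count its plays of $0$ in block $b$. For $K=3$ we have $r=1$, so both comparison sequences are constant on block $b$. The same argument applies with regret measured on that block alone. ∎

**Corollary 2.** *Let $3\le K\le T$, $d,M\ge1$ and $\lambda\in[0,1]$, and let $R$ be as in (1). There is an instance with at most $d(T+2)$ two-action agents and at most $M$ feasible regions on which every forecaster leaves some agent with expected dynamic external regret or expected violation*
$$\Omega(R)\ \text{ if }d\ge2\lceil16\ln T\rceil,\qquad\Omega(R/\ln^{1/4}T)\ \text{ otherwise}.$$
*The bound for $K=3$ also holds for adaptive regret, with at most $M$ agents.*

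*Proof.* The usual $\Omega(\sqrt{KT})$ bound holds for one agent with $c\equiv-1$. Let its two actions earn $y^{(1)}$ and $1-y^{(1)}$, where the first coordinate $y^{(1)}$ is a fair coin. The agent expects $T/2$. On each of $K$ nearly equal intervals, the better action expects $\Omega(\sqrt{T/K})$ more than half the length. This settles the cases $D<4$ and $d<2L$.

Otherwise put
$$k=\min\big\{10^{-5}/\lambda,\ D^{1/4}\sqrt{T/K},\ (T/K)^{2/3}\big\},$$
so that $R=O(\sqrt{KT}+Kk)$. If $k<32$, the bound $\Omega(\sqrt{KT})$ again suffices.

If $k\ge32$, let $n$ be the largest power of two not exceeding $\min\{D/4,k\}$. Then $3n+1\le M$, $n+L\le d$ and $n\ge\min\{D,k\}/8$. The choice of $k$ ensures that $Kk\le T$ and $T\sqrt{\min\{D,k\}}/k\ge Kk$. Both alternatives in Theorem 3 are therefore $\Omega(Kk)$. ∎

**Remark 2.** The extra bias in Definition 4 cannot be avoided. Suppose a forecaster has expected $\mathrm{Bias}([T])=\tilde O(\sqrt T)$ for all agents, as does that of Bechavod, Lu and Roth [2025b]. On our instances its expected violation is $\tilde O(\sqrt T)$, since action $0$ is always predicted to be feasible. Theorem 3 with $\lambda=0$ and $n=k=T/\mathrm{polylog}\,T$ then shows that in high dimension its dynamic regret is at least $T/\mathrm{polylog}\,T$.

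**Remark 3.** The lower bound fails for static regret on $[T]$. For $t\ge2$, let $P_t$ be the intersection of $\mathcal Y$ with the feasible regions that contain all past outcomes. Predict inside $P_t$ using Lemma 4 below with $f=g$. Use only bias tests, with $\epsilon=0$, and skip their update in the at most $M$ rounds with $y_t\notin P_t$. There are no false alarms after round $1$, so the proofs of Lemma 2 and Theorem 2 give regret and violation $O(\sqrt{|\mathcal A|T\Lambda}+M)$. At $\lambda=0$ and $d=M=\sqrt T$, the static rate is thus $\tilde\Theta(\sqrt T)$, while allowing the benchmark two changes raises it to $\tilde\Theta(T^{5/8})$.

## Appendix A: Additional Related Work

Mannor, Tsitsiklis and Yu [2009] showed that one cannot in general compete with actions that are feasible only on average. Against benchmarks feasible in every round, a single learner can obtain $\tilde O(\sqrt T)$ regret and violation without a margin [Sinha and Vaze 2024; Yu, Lee and Lee 2026]. Such a learner keeps state and chooses its own actions, so our lower bound does not apply to it.

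Omniprediction is due to Gopalan et al. [2022] and decision calibration to Zhao et al. [2021]. Noarov et al. [2023] and Roth and Shi [2024] developed online forecasting for downstream swap regret. Our per-round minimax argument follows their template. Bechavod, Lu and Roth [2025a] added long term constraints and reached zero margin with agents who remember and eliminate violating actions. Remark 3 moves that idea to the forecaster. Their follow-up [2025b] is the closest work to ours. It introduced the decision rule, the dynamic swap benchmark, and the strategy of counting rounds in which a benchmark action is predicted to be infeasible. Its positive-margin guarantee holds for all margins at once, whereas our forecasters are tuned to $\lambda$ or $K$.

Opportunistic approachability [Bernstein, Mannor and Shimkin 2014; Marinov et al. 2026] also adapts to unknown convex sets containing the adversary's moves. Marinov et al. use Helly's theorem to intersect sets containing most of those moves. Their guarantees concern one learner's average payoff, while ours concern the individual predictions on which many agents act.

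Lemma 1 is built from classical ingredients. The Helly step is the argument behind the centerpoint theorem, the set $Z$ is a zonoid trimmed region [Koshevoy and Mosler 1997], and the sampling step is Maurey's empirical method. We are not aware of their combination in earlier work. Lemma 3 is in the spirit of Kashin's results on spreading a vector over its coordinates.

## Appendix B: Polynomial-Time Forecasters

There are exponentially many bias tests, but they need not be enumerated. Fix an agent, $S$ and $\gamma$. Before round $t$, the wealth of test $v$ is a factor independent of $v$ times $\prod_aX_{a,v(a)}$, where
$$X_{a,e}=\prod_{s<t:\ s\in S,\ a_s=a}\big(1+\gamma\langle e,y_s-p_s\rangle\big).$$
Sums over $v$ therefore factor across actions, and $Q$, $g(p)$ and the $w_i$ can be evaluated in polynomial time.

By Lemma 2, it remains to sample from a solution of (2). We use a known method for expected variational inequalities (see Farina and Perdomo [2026]).

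**Lemma 4.** *Let $P\subseteq\mathcal Y$ be a non-empty polytope, and let $f:P\to\mathbb R^d$ satisfy $\|f(p)\|_1\le C$. With $dT^2$ evaluations of $f$ and projections onto $P$, one can find a distribution $\psi$ on $P$ such that $\mathbb E_{p\sim\psi}\langle f(p),y-p\rangle\le C/T$ for all $y\in P$.*

*Proof.* Starting in $P$, iterate $q_{s+1}=\Pi_P(q_s+\beta f(q_s))$ for $m=dT^2$ steps, with $\beta=1/(CT)$. Telescoping $\|q_s-y\|_2^2$, as in Zinkevich [2003], gives
$$\sum_{s=1}^m\langle f(q_s),y-q_s\rangle\le\frac d{2\beta}+\frac{\beta mC^2}2=\frac{mC}T.$$
Take $\psi$ uniform on $q_1,\dots,q_m$. ∎

*Proof of Theorem 1(b).* Merge equal feasible regions, adding their weights, and write $V=V^0$. The first step is the local-ratio method [Bar-Yehuda and Even 1985; cf. Amaldi and Kann 1998]. The second is ε-net sampling [Haussler and Welzl 1987].

*Step 1: find $p_0$ with $V(p_0)\le(D+1)V(y)$ for all $y$.* Start with residual weights equal to the $w_i$. While the regions of positive residual weight have no common point, find an inclusion-minimal subfamily of them with no common point. By Helly's theorem it has at most $\min\{d+1,M\}\le D+1$ members. Subtract their smallest residual weight from each of them.

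This stops after at most $M$ iterations. Let $\tau$ be the sum of the amounts chosen, and let $p_0\in\mathcal Y$ lie in all regions whose residual weight is still positive. Every $y$ misses a member of each chosen subfamily, so $V(y)\ge\tau$. Only regions of residual weight zero can miss $p_0$, so $V(p_0)\le(D+1)\tau$.

*Step 2: sample regions to enforce.* Select each region containing $p_0$ independently with probability $1-e^{-w_i/2}$. Let $P$ be the intersection of $\mathcal Y$ with the selected regions. It contains $p_0$, and $\Pr[y\notin P]\le V(y)/2$ for each $y$.

For $p\in\mathcal Y$, let $U(p)$ be the set of regions containing $p_0$ but not $p$. By the sign pattern bound, there are at most $\min\{2^M,(MJ+1)^d\}\le e^{D'-1}$ such sets. If $p\in P$, no member of $U(p)$ was selected. For a fixed set of total weight $x$, this has probability $e^{-x/2}$. A union bound gives, for $s\ge0$,
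$$\Pr\Big[\max_{p\in P}V(p)>V(p_0)+2(D'-1+s)\Big]\le e^{-s}.$$
Hence $\mathbb E\max_{p\in P}V(p)\le V(p_0)+2D'$.

*Step 3: predict.* Draw $p$ using Lemma 4 on $P$ with $f=g$. Given $P$, the expectation of $\langle g(p),y-p\rangle$ is at most $1/T$ if $y\in P$, and at most $1$ otherwise. So for every fixed $y$,
$$\mathbb E\,\Phi(p,y)\le\frac1T+\frac{V(y)}2+\frac{(D+1)V(y)+2D'}k-V(y)\le\frac1T+\frac{2D'}k,$$
because $k\ge2D'\ge2(D+1)$. This implies (2). ∎

*Proof of Theorem 1(c).* For each pair $i$ with $p\notin F_i^0$, let $\ell_{i,p}=c_j(a,\cdot)$ be a constraint of that pair with $\ell_{i,p}(p)>0$. For every $y$,
$$\frac\lambda2-\mathbb 1[y\notin F_i^\lambda]\le\frac{\ell_{i,p}(p)-\ell_{i,p}(y)}2.$$
Indeed, the right side exceeds $\lambda/2$ when $y\in F_i^\lambda$, and it always exceeds $-1/2$. Pairs with $p\in F_i^0$ contribute at most zero to $\Phi$. Since $1/k=\lambda/2$, we obtain $\Phi(p,y)\le\langle f(p),y-p\rangle$, where
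$$f(p)=g(p)-\frac12\sum_{i:\,p\notin F_i^0}w_i\nabla\ell_{i,p}.$$
As $\|f(p)\|_1\le1+\sum_iw_i$, Lemma 4 with $P=\mathcal Y$ gives (2). ∎
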